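# Calibration Estimators with Optimal Rate and Variance for Regression Analyses of Two-Phase Samples under Complex Survey Designs

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

Health surveys often measure a costly covariate on only $n_2$ of their $n_1$ participants. Wang (2023) calibrated the second-phase weights on predicted score functions and obtained logistic regression estimators with error $O_p(n_2^{-1/2})$. This paper determines the best attainable accuracy. In the same model with ancillary variables, we construct an estimator with error
$$O_p\{(n_1\mu)^{-1/2}+|\beta_2|\,\epsilon\, n_2^{-1/2}\}.$$
Here $\mu$ is the outcome prevalence, $\beta_2$ is the coefficient of the costly covariate, and $\epsilon$ is the error of its prediction, which may be misspecified. This rate is minimax. For rare outcomes or small effects, score calibration can miss it by an unbounded factor, whatever auxiliary variables are used. For stratified multistage designs with bounded cluster sample sizes, a second calibration step gives an asymptotically normal estimator with a consistent variance estimator. It attains the exact local asymptotic minimax bound, allowing informative weights, dependence within clusters, and a second-phase fraction that tends to zero at any speed. A model-free version attains the corresponding bound for the census coefficient.

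**Keywords**: Two-phase design, Calibration, Cluster sampling, Minimax rate, Semiparametric efficiency.

## 1 INTRODUCTION

A two-phase survey records an outcome and inexpensive covariates for a large sample, and a costly covariate for part of it. That part may be a subsample within each primary sampling unit (PSU), or a few cycles of a repeated survey. Wang (2023) calls these the Type I and Type II designs. Her method predicts the costly covariate from ancillary variables and calibrates the second-phase weights on the resulting score functions. It extends generalized raking (Deville and Särndal, 1992; Lumley et al., 2011) to complex sampling in both phases. Its main theorem gives the rate $n_2^{-1/2}$, together with a linearization variance estimator.

Lu and Wang (2026) extend the method to independent surveys and obtain asymptotic normality. Chen et al. (2026) reduce the variance of raking by stabilizing the weights. Neither paper gives a lower bound for all estimators.

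Lower bounds are available under other sampling assumptions. For independent individuals and second-phase probabilities bounded away from zero, Robins et al. (1994) characterize the efficient estimator, and Tao et al. (2017) construct efficient sieve likelihood estimators. Morikawa et al. (2023) treat informative sampling of individuals followed by nonresponse. Chiba and Morikawa (2026) allow dependent selection, but require a non-informative design, independent population units, and inclusion probabilities bounded below. These results do not cover informative samples of dependent clusters, or a first phase much larger than the second.

This paper makes two contributions. First, it replaces $n_2^{-1/2}$ by a rate that is sharp jointly in both sample sizes, the prevalence, the effect size and the prediction error (Theorem 1 and Proposition 1). The gain comes from the ancillarity assumption, which Wang's model includes but her estimator does not exploit. Second, it constructs an estimator that attains the exact efficiency bound under both types of clustered design, with or without the outcome model (Theorems 2 and 3). No conditional distribution has to be smooth or correctly modelled for this.

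The constructions use known ideas. Our first estimating function belongs to the class of Robins et al. (1994). It treats a prediction as an instrument, in the spirit of Angrist and Krueger (1992), Lee and Sepanski (1995), and Fong and Tyler (2021). The second step combines design-optimal regression (Montanari, 1987), ridge calibration (Chambers, 1996), and moment estimation with many instruments (Chamberlain, 1987; Carrasco and Florens, 2000). What is new is the sharp rate and the efficiency theory for these designs. All proofs are in the Supplementary Materials.

## 2 NOTATION AND MODEL

Let $y$ be a binary outcome, $x=(1,x_1^T,x_2)^T$ the covariates, and $z$ the ancillary variables. We observe $y$ and $v=(x_1,z)$ in the first-phase sample $s_1$, and the scalar $x_2$ only in $s_2\subset s_1$. The expected sample sizes are $n_1$ and $n_2$. The weights are $w_{1,i}$ and $w_i=w_{1,i}/\pi_{2,i}$, where $\pi_{2,i}$ is the second-phase inclusion probability.

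Write $p(b)=\operatorname{expit}(x^Tb)$, $p=p(\beta)$, $\dot p=p(1-p)$ and $u=x(y-p)$. The logistic model with ancillary $z$ states that
$$\Pr(y=1\mid x_2,v)=p(\beta).\tag{2.1}$$
For a variable $a$, let $Fa$ be its mean in the population of size $N$, and put
$$F_1a=N^{-1}\sum_{i\in s_1}w_{1,i}a_i,\qquad F_2a=N^{-1}\sum_{i\in s_2}w_ia_i.$$
Let $\mu=Fp$ and $\mathcal I=F(xx^T\dot p)$. The population, the design and $\beta$ may all change with the sample size. The letter $K$ denotes constants that do not.

(A.1) The variables $x,z$ lie in a fixed box, and the eigenvalues of $F(xx^T)$ are at least $1/K$. The slopes in $\beta$ are bounded and the intercept is bounded above. Also $n_2\to\infty$ and $n_1\mu\to\infty$.

(A.2) For every variable $a$ and $k=1,2$, we have $E(F_ka-Fa)^2\le K\,Fa^2/n_k$.

(A.3) The prediction of $x_2$ is $x_2^*(v,\alpha)$, with $\alpha$ in a fixed box. This function and all its $\alpha$-derivatives are continuous in $(v,\alpha)$. Put $x^*(\alpha)=(1,x_1^T,x_2^*)^T$. There is a nonrandom $\alpha_0$ such that the fitted value satisfies $\hat\alpha-\alpha_0=o_p(\epsilon)$, where $\epsilon^2=F\{x_2-x_2^*(v,\alpha_0)\}^2$. The matrix $A=\mu^{-1}F\{x^*(\alpha_0)x^T\dot p\}$ has a bounded inverse.

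(A.4) $|Fu|+\sup_\alpha|F\{x^*(\alpha)(y-p)\}|=O\{(\mu/n_1)^{1/2}\}$.

Assumption (A.2) bounds the design effects. Under (A.2), the condition on $\hat\alpha$ holds for weighted least squares with a nondegenerate Gram matrix, whether or not the prediction model is correct. The condition on $A$ says that the prediction carries information about $x_2$ beyond $x_1$.

Assumption (A.4) is the finite-population form of (2.1). Its left side is zero in an infinite population satisfying (2.1). It is $O_p\{(\mu/N)^{1/2}\}$ when the $N$ outcomes are generated independently from (2.1).

By the usual linearization (Deville and Särndal, 1992), a calibrated score estimator has linear term
$$L(a)=\mathcal I^{-1}\{F_2u+(F_1-F_2)a\}\tag{2.2}$$
for a vector function $a(y,v)$. The direct weighted $s_2$ estimator has $a=0$. For Wang's estimator, $a$ is a matrix multiple of the predicted score.

## 3 THE PROPOSED CALIBRATION METHOD

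### 3.1 Calibration Estimator Using Predictions as Instruments

Let $x^*=x^*(\hat\alpha)$ and $p^*(b)=\operatorname{expit}(x^{*T}b)$. Define
$$\Psi(b)=F_2[x^*\{y-p(b)\}]+(F_1-F_2)[x^*\{y-p^*(b)\}].\tag{3.1}$$
This is the difference form of calibration on the predicted score, except that the first residual is multiplied by $x^*$ instead of $x$. As a result, $y$ cancels from the second-phase sums. Those sums involve only $p^*-p$, which is of order $\mu|\beta_2|\epsilon$.

**Theorem 1.** *Assume (A.1)–(A.4). With probability tending to one, $\Psi$ has exactly one root $\tilde\beta$ in a ball of fixed radius about $\beta$, and*
$$\tilde\beta-\beta=O_p(\Delta),\qquad \Delta=(n_1\mu)^{-1/2}+|\beta_2|\,\epsilon\,n_2^{-1/2}.\tag{3.2}$$
*This root is the one nearest to any consistent preliminary estimator. The direct estimator can serve whenever $n_2\mu\to\infty$.*

### 3.2 Joint Calibration of PSU Totals

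To optimize the constant, we specify the design further.

(A.5) A total of $m$ PSUs are drawn independently, with replacement within strata. Selection probabilities and later stages are arbitrary, subject to $F_1$ being unbiased for $F$. Each draw gives between $1$ and $M$ individuals, with $M$ fixed. The scaled weights $\omega_i=mw_{1,i}/N$ lie in $[1/K,K]$.

Let $O$ be the first-phase record of a PSU, consisting of its stratum $h$ and the list $(\omega_i,y_i,v_i)$. The complete record $O^+$ also contains all its values $x_{2,i}$. Let $S\subset\{1,\dots,M\}$ index its second-phase members, and put $X_S=(x_{2,i})_{i\in S}$.

**Type I Design.** Each PSU independently draws $S$ from a known distribution $\rho(S)=\rho(S\mid O)$, which may depend on the outcomes. A *group* is a stratum.

**Type II Design.** There are $C$ independent cycles with the same design, and $x_2$ is measured in $B$ of them. Let $\rho$ give mass $B/C$ to the whole PSU sample and the rest to $\emptyset$. A *group* is a stratum within a cycle.

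(A.6) Every group has at least two PSUs. For a known $f\in(0,1]$, all ratios $\pi_{2,i}/f$ lie in $[1/K,K]$. Moreover $n=mf\to\infty$, and $\beta$ is bounded.

Thus $m\asymp n_1$ and $n\asymp n_2$. Put $\tilde\omega_i=f\omega_i/\pi_{2,i}$, and define the PSU totals
$$T(a)=\sum_i\omega_ia_i,\qquad \tilde T(a)=\sum_{i\in S}\tilde\omega_ia_i.$$

The *monomial vector* of a list of bounded variables is formed by rescaling them to $[-1,1]$, listing their monomials by degree, dividing the $l$th by $l$, and keeping the first $\lceil n\rceil$. Its Euclidean norm is at most 2. Let $g_1$, $g_2$ and $g_{3,U}$ be the monomial vectors of $v$, of $(x_2,v)$, and of $(O,\tilde\omega,X_U)$. Here the stratum is coded as $1/h$, and absent individuals are coded by zeros.

Let $p^\circ(b)$ be $p(b)$ with $x_2$ replaced by zero, and put
$$\tau=\sqrt f+|\beta_2|,\qquad\text{so that}\qquad \tau n^{-1/2}\asymp n_1^{-1/2}+|\beta_2|n_2^{-1/2}.$$
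For each PSU, let $G(b)$ stack the blocks
$$\begin{aligned}
G^{(1)}&=\tau^{-1}\big(fT[g_1\{y-p^\circ(b)\}]+\tilde T[g_1\{p^\circ(b)-p(b)\}]\big),\\
G^{(2)}&=\tilde T[g_2\{y-p(b)\}],\\
G^{(3)}_{U,U'}&=f^{-1(U'\ne\emptyset)}\,g_{3,U\cap U'}\{\rho(U')1(S=U)-\rho(U)1(S=U')\}.
\end{aligned}\tag{3.3}$$
The last block runs over distinct subsets $U,U'$ of $\{1,\dots,M\}$ with $U\neq\emptyset$. It is observable, and its total has mean zero by design. It lets the data of one PSU member, including $x_2$, serve as auxiliary information for the others. Write $\bar G=n^{-1}\sum_{j=1}^mG_j$.

**Step 1.** Compute $\tilde\beta$. Replace $\tau$ in (3.3) by $\hat\tau=\sqrt f+|\tilde\beta_2|$, and put $\hat D=-\hat\tau\,\partial_b\bar G(\tilde\beta)$.

**Step 2.** In a group of $k$ PSUs, let $\tilde G_j$ be $G_j(\tilde\beta)$ minus its group mean, multiplied by $\{k/(k-1)\}^{1/2}$. With $\gamma=n^{-1/10}$, put
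$$\hat\Omega=n^{-1}\sum_j\tilde G_j\tilde G_j^T,\qquad \hat W=(\hat\Omega+\gamma\,\mathrm{Id})^{-1},\qquad \hat\Gamma=(\hat D^T\hat W\hat D)^{-1}\hat D^T\hat W.$$

**Step 3.** Set $\hat\beta=\tilde\beta+\hat\tau\,\hat\Gamma\,\bar G(\tilde\beta)$.

Step 3 is one Gauss–Newton step for the ridge calibration distance
$$\bar G(b)^T\hat W\bar G(b)=\min_\delta\Big\{n^{-1}\sum_j\delta_j^2+\gamma^{-1}\Big|\bar G(b)+n^{-1}\sum_j\delta_j\tilde G_j\Big|^2\Big\}.$$

We call this the **model version**. For it we assume (A.3), (A.4) and
$$|F\{g_1(y-p)\}|+|F\{g_2(y-p)\}|=o(m^{-1/2}).\tag{3.4}$$
For independently generated outcomes the left side is $O_p(N^{-1/2})$, so (3.4) asks for a small first-phase sampling fraction.

The **model-free version** uses none of these three assumptions. Its target $\beta$ is the census coefficient, defined by $Fu=0$. It omits $G^{(1)}$, takes $g_2=x$ and $\tau=\hat\tau=1$, and uses the direct estimator as $\tilde\beta$.

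### 3.3 Sample Variance Estimation and Efficiency

Let $D=-\tau E\,\partial_b\bar G(\beta)$ and $\Omega=n\operatorname{Var}\bar G(\beta)$. Form $W$ and $\Gamma$ from them as in Step 2. Put $\Sigma_n=\Gamma\Omega\Gamma^T$ and $\hat\Sigma=\hat\Gamma\hat\Omega\hat\Gamma^T$. The variance estimator for $\hat\beta$ is $\hat\tau^2\hat\Sigma/n$.

**Theorem 2.** *Assume (A.1), (A.5) and (A.6), with any number of strata. In either version:*

*(a) $\Sigma_n$ is bounded, and $\sqrt n\,\tau^{-1}(\hat\beta-\beta)\to N(0,\Sigma)$ in distribution along every subsequence on which $\Sigma_n\to\Sigma$.*

*(b) $\hat\Sigma-\Sigma_n\to0$ and $\hat\tau/\tau\to1$ in probability.*

*(c) $\tau^2\Sigma_n\preceq n\operatorname{Var}L(a)+o(1)$ for every bounded equicontinuous sequence of functions $a(y,v)$.*

By (c), neither version is asymptotically worse than the direct estimator or score calibration.

To compare with all estimators, we pass to an infinite population. Let $P$ be the law of $O^+$ averaged over the $m$ draws, so that $Fa=E_PT(a)$. No population totals are taken as known, and the normalization of $F$ plays no role.

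(A.7) The number of strata is fixed, and $P\to P_\infty$ in total variation. The quantities $f$, $\beta$, $\sqrt f/\tau$ and $\beta_2/\tau$ converge. So does $\rho(U\mid O)/f$, for every $O$ and $U\ne\emptyset$.

(A.8) Under $P$, given $h$ and all $(\omega_i,v_i)$, the pairs $(y_i,x_{2,i})$ have a joint density in $[1/K,K]$ with respect to $\prod_iF(\cdot\mid v_i)$. The same holds for $P_\infty$ and $F_\infty$. In the model version, (2.1) holds exactly and $\operatorname{Var}_F(x_2\mid v)\ge1/K$.

Assumption (A.7) lets $f$ and $\beta_2$ tend to zero at any relative speed. Assumption (A.8) allows informative weights and unknown dependence within PSUs, but excludes deterministic dependence.

Let $\mathcal N_n(Q)$ consist of the laws $P'$ with the same stratum proportions as $P$ such that
$$|dP'/dP-1|\le Qn^{-1/2},\qquad |dP'_O/dP_O-1|\le Qm^{-1/2},$$
where $P_O$ is the law of $O$. In the model version, $P'$ must also satisfy (2.1). Fix a vector $\lambda$ and a bounded continuous loss $\ell(t)\ge0$ that is a nondecreasing function of $|t|$. The local risk of an estimator $\check\beta$ is
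$$\mathcal R_n(\check\beta,Q)=\sup_{P'\in\mathcal N_n(Q)}E_{P'}\,\ell\big[\sqrt n\,\tau^{-1}\lambda^T\{\check\beta-\beta(P')\}\big].$$

**Theorem 3.** *Add (A.7) and (A.8) to the assumptions of Theorem 2. In either version, $\Sigma_n$ converges to a matrix $\Sigma$, which is positive definite in the model version. For every $Q_0>0$ and every sequence of estimators $\check\beta$,*
$$\lim_n\mathcal R_n(\hat\beta,Q_0)=E\,\ell\{N(0,\lambda^T\Sigma\lambda)\}\le\lim_{Q\to\infty}\liminf_n\mathcal R_n(\check\beta,Q).$$

## 4 ANALYTIC COMPARISONS

Consider simple random sampling in both phases from an infinite population satisfying (2.1), with no $x_1$. Let $x_2=z+\epsilon z'$, where $z,z'$ are independent random signs, $z'$ is not observed in the first phase, and $0<\epsilon\le1/2$. Assume (A.1). Then (A.2)–(A.4) hold with $x_2^*=z$.

**Proposition 1.** *(a) For each such population and all large samples, there is a second population satisfying (2.1), with the same $\epsilon$ and the same order of $\Delta$, with the following property. Every estimator of $\beta_2$ has error at least $\Delta/K$ with probability at least $1/4$ in one of the two populations.*

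*(b) If $\mu|\beta_2|\to0$, then for every $a(y,z)$ the $\beta_2$ coordinate of $L(a)$ has standard deviation at least $\epsilon(n_2\mu)^{-1/2}/K$.*

Thus (3.2) is the minimax rate. For a numerical comparison, take $n_2=n_1^{1/2}$ and $\epsilon$ fixed.

| Setting | Calibrated score estimator, at best | Proposed estimator $\tilde\beta$ |
|---|---|---|
| Small effect: $\beta_2=O(n_1^{-1/4})$, $\mu$ fixed | $n_1^{-1/4}$ | $n_1^{-1/2}$ |
| Rare outcome: $\mu=n_1^{-1/4}$, $\beta_2\neq0$ fixed | $n_1^{-1/8}$ | $n_1^{-1/4}$ |

There is also a gain at a fixed fraction $f=n_2/n_1$. Suppose individuals are independent and equally weighted, there is no $x_1$, and $\beta_2=0$. Standardize $x_2$ and put $R^2=\operatorname{Var}E(x_2\mid z)$. The best $a$ in (2.2) is $E(u\mid y,z)$, which gives variance
$$\dot p^{-1}\{R^2/n_1+(1-R^2)/n_2\}.$$
The likelihood score for $\beta_2$ is $x_2(y-p)$ in $s_2$ and $E(x_2\mid z)(y-p)$ outside it, and it is orthogonal to all nuisance scores. The efficiency bound attained by $\hat\beta$ is therefore
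$$\dot p^{-1}\{R^2n_1+(1-R^2)n_2\}^{-1}.$$
The ratio of the two is $1+R^2(1-R^2)(1-f)^2/f$. It is about 3 when $R^2=1/2$ and $f=1/10$.

## 5 DISCUSSION

Under (2.1), the second phase is needed only to learn how $x_2$ relates to the first-phase covariates. Its sampling error then enters in proportion to $|\beta_2|\epsilon$ and is not inflated by a rare outcome. When $\beta_2\ne0$, $\mu$ and $\epsilon>0$ are all fixed, the rate $n_2^{-1/2}$ cannot be improved. The improvement is then in the constant, which Theorem 3 settles.

The faster rate requires (A.4) and a relevant predictor, whereas Wang's estimator remains consistent for the census coefficient without them. When they are doubtful, the model-free version retains that protection and is efficient.

Theorems 2 and 3 require many PSUs with bounded sample sizes, and a prevalence bounded away from zero. They do not describe surveys with a few very large PSUs. The monomials and the penalty were chosen for the proofs, and we have not studied finite-sample performance.

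## SUPPLEMENTARY MATERIALS

### A Proofs of Theorem 1 and Proposition 1

**Lemma 1.** *Let $a(\theta)$ be smooth in $\theta$ on a box of fixed size. Suppose that $a$ and its mixed derivatives of order at most one in each coordinate are bounded by a variable $\bar a$. Under (A.2),*
$$\sup_\theta|(F_k-F)a(\theta)|=O_p\{(F\bar a^2/n_k)^{1/2}\}.$$

*Proof.* On an interval, $\sup|Z|\le K\int(|Z|+|Z'|)$. Apply this in each coordinate to $Z=(F_k-F)a$, take expectations, and use (A.2) for each derivative. ∎

**Proof of Theorem 1.** By (A.1), $p\asymp\mu$ uniformly. For $|b-\beta|_\infty\le1$, the functions $p(b)$, $p^*(b)$ and their derivatives in $(b,\alpha)$ of any fixed order are $O(\mu)$. At $b=\beta$,
$$\Psi(\beta)=F\{x^*(y-p)\}+(F_1-F)\{x^*(y-p^*)\}+(F_2-F)\{x^*(p^*-p)\}.$$
The first term is $O\{(\mu/n_1)^{1/2}\}$ by (A.4), which also gives $Fy\le K\mu$. Lemma 1 with $\bar a=K(y+\mu)$ bounds the second term by the same order.

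For the third term, write $p^*-p=\beta_2(x_2^*-x_2)\varphi(\alpha)$, where
$$\varphi(\alpha)=\int_0^1\operatorname{expit}'\{x^T\beta+t\beta_2(x_2^*-x_2)\}\,dt.$$
The function $\varphi$ and its derivatives are $O(\mu)$. Also
$$x_2^*(v,\alpha)-x_2=\{x_2^*(v,\alpha_0)-x_2\}+(\alpha-\alpha_0)^T\varphi_1(\alpha),$$
where $\varphi_1$ and its derivatives are bounded. Applying Lemma 1 to each part bounds the third term by $\mu|\beta_2|(\epsilon+|\hat\alpha-\alpha_0|)O_p(n_2^{-1/2})$. Hence $\Psi(\beta)=O_p(\mu\Delta)$.

Lemma 1 also gives, uniformly for $|b-\beta|\le1$,
$$-\mu^{-1}\partial_b\Psi(b)=A+O(|b-\beta|)+o_p(1).$$
On a small fixed ball about $\beta$, the map $b\mapsto b+(\mu A)^{-1}\Psi(b)$ therefore has Lipschitz constant at most $1/2$, with probability tending to one. It moves $\beta$ by $O_p(\Delta)=o_p(1)$. The contraction theorem gives a unique root in the ball, and (3.2) follows.

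The same argument applied to $F_2[x\{y-p(b)\}]$ shows that the direct estimator has error $O_p\{(n_2\mu)^{-1/2}\}$ when $n_2\mu\to\infty$. That root is globally unique by concavity. ∎

**Proof of Proposition 1.** (a) Let $\kappa>0$ be a small constant. Increase $\beta_2$ by $\delta$, equal to $\kappa$ times the larger term of $\Delta$.

If $\delta=\kappa(n_1\mu)^{-1/2}$, change nothing else. Even with complete data, the Kullback–Leibler divergence is at most $Kn_1\mu\delta^2=K\kappa^2$.

If $\delta=\kappa|\beta_2|\epsilon n_2^{-1/2}$, also change $\Pr(z'=1\mid z)$ to $1/2+\vartheta_z$. Let $p_\pm$ and $p'_\pm$ be the old and new risks at $x_2=z\pm\epsilon$, and choose
$$\vartheta_z=\frac{(p_++p_-)-(p'_++p'_-)}{2(p'_+-p'_-)}.$$
This leaves the law of $(y,z)$ unchanged. The numerator is $O(\mu\delta)$, and the denominator has magnitude at least $\mu|\beta_2|\epsilon/K$. So a complete observation has likelihood ratio $1+O(\kappa n_2^{-1/2})$. Only the $n_2$ complete observations contribute to the divergence, which is again at most $K\kappa^2$.

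For small $\kappa$, Pinsker's inequality bounds the total variation distance by $1/2$. The two probabilities of an error of at least $\delta/2$ then sum to at least $1/2$.

(b) The last coordinate of $\mathcal I^{-1}u$ is $(x_2-\bar x)(y-p)/\nu$, where $\bar x=F(\dot px_2)/F\dot p$ and $\nu=F\{\dot p(x_2-\bar x)^2\}\le K\mu$. At $y=1$, its numerator has $x_2$-derivative
$$(1-p)\{1-\beta_2p(x_2-\bar x)\}\ge1/K.$$
Given $y=1$ and $z$, both values $z\pm\epsilon$ have probability at least $1/K$. The conditional variance of this coordinate is thus at least $\epsilon^2/(K\mu^2)$.

Now condition on $s_2$ and all first-phase data, which fixes $(F_1-F_2)a$. Since $\Pr(y=1)=\mu$, the expected conditional variance of the last coordinate of $L(a)$ is at least $\epsilon^2/(Kn_2\mu)$. ∎

### B Proof of Theorem 2

For a function of one PSU, $E$ denotes expectation averaged over the $m$ draws. Under this average, $S$ has law $\rho$ given $O^+$ in both designs. Hence
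$$E\{G(\beta)\mid O^+\}=f\,T\{(\tau^{-1}g_1,\,g_2,\,0)(y-p)\},\qquad D=F\{(g_1,\,\tau g_2,\,0)\,x^T\dot p\},\tag{S.1}$$
where the triples are stacked vectors. The first block is absent in the model-free version.

We have $ET(a)^2\le KFa^2$ and $E\tilde T(a)^2\le KfFa^2$, so (A.2) holds. Section A then gives, in both versions,
$$\tilde\beta-\beta=O_p(\tau n^{-1/2}),\qquad \hat\tau/\tau=1+O_p(n^{-1/2}).$$

*Dimension-free bounds.* Put $H_j=\sqrt f+1(S_j\ne\emptyset)$ and $H_j'=f+1(S_j\ne\emptyset)$. Then $H'_j\le H_j\le2$ and $n^{-1}\sum_jE(H_j^2+H_j')\le K$. Because $|p^\circ-p|\le K|\beta_2|$, we have $|G_j(\beta)|\le KH_j$. The first two derivatives of $\tau G_j(b)$ are bounded by $KH_j'$.

It follows that $\operatorname{tr}\Omega\le K$, $\|D\|\le K$ and $\|\hat D-D\|=O_p(n^{-1/2})$. Substituting $(\tilde\beta,\hat\tau)$ for $(\beta,\tau)$ changes $G_j$ by $O_p(n^{-1/2})H_j$, uniformly in $j$.

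The sample covariance of $k\ge2$ independent copies of $G$ is a U-statistic whose mean squared Frobenius error is at most $Kk^{-1}E|G|^4$. Summing over groups, and using Cauchy–Schwarz for the substitution, gives $\|\hat\Omega-\Omega\|=O_p(n^{-1/2})$.

*Identification.* A fixed finite set of rows of $D$ has smallest singular value at least $1/K$. In the model-free version these rows form $\mathcal I$. In the model version, the Weierstrass theorem approximates $x^*(\alpha_0)$ uniformly by $\Xi g_1$, where $\Xi$ is bounded and involves a fixed finite set of coordinates. Then $\Xi F(g_1x^T\dot p)$ is close to $\mu A$, and $\mu\ge1/K$ by (A.6).

Consequently $J=D^TWD$ satisfies
$$\Sigma_n\preceq J^{-1}\preceq K\,\mathrm{Id},\qquad \|\Gamma\|\le K/\gamma.$$
The identity $\hat W-W=\hat W(\Omega-\hat\Omega)W$ now gives
$$\|\hat\Gamma-\Gamma\|=O_p(\gamma^{-3}n^{-1/2}),\qquad \|\hat\Sigma-\Sigma_n\|=O_p(\gamma^{-4}n^{-1/2}).$$
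Both tend to zero, which proves (b).

*Normality.* By (3.4) and $\tau\ge\sqrt f$, we have $|E\bar G(\beta)|=o(n^{-1/2})$. In the model-free version this mean is zero. Thus $|\bar G(\beta)|=O_p(n^{-1/2})$. Taylor expansion and $\hat\Gamma\hat D=\mathrm{Id}$ give
$$\sqrt n\,\hat\tau^{-1}(\hat\beta-\beta)=\hat\Gamma\{\sqrt n\,\bar G(\beta)+O_p(n^{-1/2})\}=\sqrt n\,\Gamma\bar G(\beta)+o_p(1).$$

It remains to control the centering term $\sqrt n\,\Gamma E\bar G(\beta)$. It is zero in the model-free version, and in an infinite population satisfying (2.1). In a finite population, $\Gamma\Gamma^T\preceq\gamma^{-1}J^{-1}$ bounds it by $K(m/\gamma)^{1/2}$ times the left side of (3.4). **For part (a) in a finite population, (3.4) must therefore hold with the slightly stronger rate**
$$o\{(\gamma/m)^{1/2}\}=o(m^{-1/2}n^{-1/20}),\tag{S.2}$$
and we assume this there. For independently generated outcomes, $N/n_1^{11/10}\to\infty$ suffices.

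The centered summands $n^{-1/2}\Gamma(G_j-EG_j)$ are independent, have total covariance $\Sigma_n$, and are bounded by $K\gamma^{-1}n^{-1/2}\to0$. The Lindeberg theorem proves (a).

*Comparison.* We have $\tilde T(a)-fT(a)=\sum_i\tilde\omega_ia_i\{1(i\in S)-\pi_{2,i}\}$ and
$$1(i\in S)-\pi_{2,i}=\sum_{U\ni i}\sum_{U'\not\ni i}\{\rho(U')1(S=U)-\rho(U)1(S=U')\}.$$
So if $a$ is a polynomial with bounded degree and coefficients, then for large $n$ we have $L(a)=\Xi\bar G(\beta)$, with $\Xi$ bounded and $\Xi D=\tau\,\mathrm{Id}$. The Gauss–Markov inequality gives
$$\tau^2\Sigma_n\preceq\tau^2J^{-1}\preceq\Xi(\Omega+\gamma\,\mathrm{Id})\Xi^T=n\operatorname{Var}L(a)+o(1).$$
Since $nE|(F_1-F_2)a|^2\le K\|a\|_\infty^2$, uniform polynomial approximation proves (c). ∎

### C Proof of Theorem 3

#### C.1 Rescaling and two lemmas

Put $r(\emptyset)=\rho(\emptyset)$, and $r(U)=\rho(U)/f$ for $U\neq\emptyset$. A function $\psi$ of an observed PSU is a family $\psi_U(O,X_U)$. Let $\psi^\sharp$ equal $\psi/\sqrt f$ when $S=\emptyset$, and $\psi$ otherwise. Define
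$$\langle\psi,\psi'\rangle_n=E_P\sum_Ur(U)\psi_U\psi'_U,\qquad\text{so that}\qquad f^{-1}E(\psi\psi')=\langle\psi^\sharp,\psi'^\sharp\rangle_n.$$
Let $\iota_\emptyset=1$, and $\iota_U=\sqrt f$ otherwise. Then $\sum_Ur(U)\iota_U^2=1$.

Write $\mathcal H$ for the Hilbert space obtained from the limits in (A.7). From now on $G=G(\beta)$. Each coordinate of $G^\sharp$ converges boundedly and pointwise to a coordinate of a sequence $G^\sharp_\infty$. For the first block this follows from
$$G^{(1)\sharp}=(\sqrt f/\tau)\,\iota\,T\{g_1(y-p^\circ)\}+\tilde T\{g_1(p^\circ-p)/\tau\}.$$
Likewise, each row of $D$ converges to a row of $D_\infty$.

A *direction* is a pair $\sigma=(\sigma_1,\sigma_2)$ of bounded functions of $O$ and $O^+$, respectively, with $E(\sigma_1\mid h)=0$ and $E(\sigma_2\mid O)=0$. Put
$$\dot\sigma=\sqrt f\sigma_1+\sigma_2,\qquad (\mathcal A\sigma)_U=\iota_U\sigma_1+E(\sigma_2\mid O,X_U).$$
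At finite $n$, $\mathcal A\sigma$ is the rescaled observed score $\{E(\dot\sigma\mid O,S,X_S)\}^\sharp$. Write $\|\sigma\|_k=\|\sigma_1\|_k+\|\sigma_2\|_k$, using $L^k(P)$ norms. Then $\|\mathcal A\sigma\|_n\le K\|\sigma\|_2$.

Let $q_0$ be the density in (A.8). By Bayes' formula, given $O$, the values $x_{2,i}$ have a density $q$ with respect to $\Pi=\prod_iF(\cdot\mid y_i,v_i)$ that is bounded above and away from zero.

The first lemma shows that $G^{(3)}$ captures all the information in the second-phase randomization.

**Lemma 2.** *In the limit space, suppose $\psi\in\mathcal H$ is orthogonal to all coordinates of $G_\infty^{(3)\sharp}$ and to all functions $\kappa(h)\iota$. Then $\psi$ lies in the closure of the functions $\mathcal A\sigma$.*

*Proof.* Call $U$ active at $O$ if $r(U\mid O)>0$. Polynomials are dense in $L^2$ of any finite measure on a box. So orthogonality gives, almost surely for nonempty active $U,U'$,
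$$E(\psi_U\mid O,X_{U\cap U'})=E(\psi_{U'}\mid O,X_{U\cap U'}).$$
If $\emptyset$ is active, it also gives $E(\psi_U\mid O)=\sqrt f\,\psi_\emptyset$.

Put $\sigma_1=\psi_\emptyset$ where $\emptyset$ is active. Elsewhere we must have $f>0$, and we put $\sigma_1=f^{-1/2}E(\psi_U\mid O)$ for any active $U$. The functions $\zeta_U=\psi_U-\iota_U\sigma_1$ have mean zero given $O$, and their conditional means agree on intersections of active sets.

Fix $O$ and let $q_U=\Pi(q\mid X_U)$. For $V\subset U$,
$$\Pi(q_U\zeta_U\mid X_V)=q_VE(\zeta_U\mid O,X_V).$$
Hence the Hoeffding component
$$\chi_V=\sum_{V'\subset V}(-1)^{|V\setminus V'|}\,\Pi(q_U\zeta_U\mid X_{V'})$$
is the same for every active $U\supset V$. Let $\sigma_2=q^{-1}\sum_V\chi_V$, summing over those $V$ contained in an active set. Because $\Pi$ is a product measure, $\Pi(\chi_V\mid X_U)=0$ unless $V\subset U$. Therefore $E(\sigma_2\mid O,X_U)=\zeta_U$ for every active $U$, and $E(\sigma_2\mid O)=0$.

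Thus $\psi=\mathcal A\sigma$, with $\sigma$ possibly unbounded. The two terms of $\mathcal A\sigma$ are orthogonal given $O$, so $\sigma_1\in L^2$. Orthogonality to $\kappa(h)\iota$ gives $E(\sigma_1\mid h)=0$.

Finally, $E(\sigma_2^2\mid O)$ is finite almost surely. Multiply $\sigma_2$ by $1\{E(\sigma_2^2\mid O)\le k\}$. By dominated convergence, the resulting change in $\mathcal A\sigma$ vanishes as $k\to\infty$. Both components are now in $L^2$ and can be approximated by bounded centered functions. ∎

The second lemma lets us keep perturbed populations exactly inside model (2.1). Define the function $\mathcal C_b\sigma$ of $(x_2,v)$ by
$$F(g\,\mathcal C_b\sigma)=E\big(\dot\sigma\,T[g\{y-p(b)\}]\big)\quad\text{for all bounded }g(x_2,v).$$
For a function $e(x_2,v)$, put $\bar e=F(e\mid v)$ and $[e]_k=\|e\|_{L^k(F)}+\tau^{-1}\|\bar e\|_{L^k(F)}$.

**Lemma 3.** *In the model version, let $|b-\beta|\le\tau/4$. Every direction satisfies $[\mathcal C_b\sigma]_k\le K\|\sigma\|_k$ for $k=2,\infty$. Conversely, every bounded $e$ equals $\mathcal C_b\sigma$ for a direction with $\|\sigma\|_k\le K[e]_k$ for both values of $k$.*

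*Proof.* Duality gives $\|\mathcal C_b\sigma\|_k\le K\|\dot\sigma\|_k$. For $g=g(v)$,
$$F(g\,\mathcal C_b\sigma)=\sqrt f\,E\big(\sigma_1T[g\{y-p(b)\}]\big)+E\big(\sigma_2T[g\{p^\circ(b)-p(b)\}]\big).$$
Both $\sqrt f$ and $|p^\circ(b)-p(b)|$ are at most $K\tau$. This proves the first claim.

For the converse, define $\Lambda_0a=q_0^{-1}\sum_ia_i$ when $F(a\mid v)=0$, and $\Lambda a=q^{-1}\sum_ia_i$ when $F(a\mid y,v)=0$. Both maps are bounded from $L^k(F)$ to $L^k(P)$. Integrating under the product measures gives
$$E(\Lambda_0a\mid h)=0,\qquad E(\Lambda a\mid O)=0,\qquad E\{\Lambda_0a\,T(a')\}=F(aa'),\qquad E\{\Lambda a\,T(a')\}=F(aa').$$
Put $a_e=e(y-p)/\dot p$. By (2.1),
$$F[a_e\{y-p(b)\}\mid x_2,v]=e,\qquad F(a_e\mid v)=0,\qquad F(a_ey\mid v)=\bar e.$$
In particular, $F(a_e\mid y,v)=0$ whenever $\bar e=0$.

We first match $\bar e$, in two cases.

*Case $\sqrt f\ge\tau/2$.* Take $\dot\sigma=\Lambda_0a_{\bar e}$, with $\sigma_1=f^{-1/2}E(\dot\sigma\mid O)$ and $\sigma_2=\dot\sigma-E(\dot\sigma\mid O)$.

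*Case $\sqrt f<\tau/2$.* Here $|b_2|\ge\tau/4$. Put $\tilde p=p(b)-F\{p(b)\mid y,v\}$, so that $|\tilde p|\le K\tau$. Since $p$ is bounded away from 0 and 1, (A.8) gives $\operatorname{Var}_F(x_2\mid y,v)\ge1/K$. Hence $F(\tilde p^2\mid v)\ge\tau^2/K$. Take
$$\sigma_1=0,\qquad \sigma_2=-\Lambda\{\bar e\,\tilde p/F(\tilde p^2\mid v)\}.$$

In both cases $F(\mathcal C_b\sigma\mid v)=\bar e$ and $\|\sigma\|_k\le K\|\bar e\|_k/\tau$. The remainder $e'=e-\mathcal C_b\sigma$ satisfies $F(e'\mid v)=0$ and $\|e'\|_k\le K[e]_k$. Adding the direction $(0,\Lambda a_{e'})$ completes the construction. ∎

#### C.2 The limiting variance

Consider the affine set of functions $c^TG_\infty^\sharp-\kappa(h)\iota$, where $c$ is finitely supported and $D_\infty^Tc=\lambda$. It is nonempty by the identification step in Section B. Let $\psi$ be the element of smallest norm in its closure.

*Upper bound.* For each such $c$ and $\kappa$, the Gauss–Markov inequality gives
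$$(D^Tc)^TJ^{-1}(D^Tc)\le c^T\Omega c+\gamma|c|^2\le\|c^TG^\sharp-\kappa\iota\|_n^2+\gamma|c|^2.$$
Since $D^Tc\to\lambda$ and $J^{-1}$ is bounded,
$$\limsup\lambda^T\Sigma_n\lambda\le\|\psi\|^2.\tag{S.3}$$

*Nearly least favorable directions.* By minimality, $\psi$ is orthogonal to every $\kappa\iota$, and to $c^TG_\infty^\sharp$ whenever $D_\infty^Tc=0$. Thus, for some vector $\theta$,
$$\langle\psi,G_\infty^\sharp\rangle=D_\infty\theta,\qquad\lambda^T\theta=\|\psi\|^2.\tag{S.4}$$
The third block of $D_\infty$ is zero, so Lemma 2 applies. Given $\eta>0$, choose a limit direction $\sigma^\infty$ with $\|\mathcal A\sigma^\infty-\psi\|\le\eta$. Recenter its components under $P$ to obtain a direction $\sigma^n$.

For bounded $a$ and any sigma-field $\mathcal G$,
$$E_P|E_P(a\mid\mathcal G)-E_{P_\infty}(a\mid\mathcal G)|\le K\|a\|_\infty\|P-P_\infty\|_{TV}.$$
This follows by integrating $a-E_{P_\infty}(a\mid\mathcal G)$ against the sign of the difference. Hence $\|\mathcal A\sigma^n-\mathcal A\sigma^\infty\|_n\to0$.

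We claim that there are directions $\sigma$, bounded uniformly in $n$, and vectors $\theta_n$ such that
$$\langle\mathcal A\sigma,G^\sharp\rangle_n=D\theta_n,\qquad\limsup|\theta_n-\theta|\le K\eta,\qquad\limsup\|\mathcal A\sigma\|_n\le\|\psi\|+K\eta,\tag{S.5}$$
with $K$ independent of $\eta$.

In the model-free version, take $\sigma=\sigma^n$ and $\theta_n=\mathcal I^{-1}E\{\dot\sigma T(u)\}$. Then (S.5) follows from (S.1) and (S.4).

In the model version, put $e=\tau\dot p\,x^T\theta-\mathcal C_\beta\sigma^n$. By Lemma 3, $[e]_\infty$ is bounded in $n$. For bounded scalar functions $g=(g',g'')$ of $v$ and $(x_2,v)$, let $G[g]$ be $G^{(1)}+G^{(2)}$ with $g',g''$ in place of $g_1,g_2$. As in (S.1),
$$F\{(g'/\tau+g'')e\}=F\{(g'+\tau g'')\dot p\,x^T\theta\}-\langle\mathcal A\sigma^n,G[g]^\sharp\rangle_n.\tag{S.6}$$
The map $g\mapsto G[g]_\infty^\sharp$ is bounded from $L^2(F_\infty)$ to $\mathcal H$. So (S.4) extends from polynomials to all bounded $g$.

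By total variation convergence, the right side of (S.6) converges to $\langle\psi-\mathcal A\sigma^\infty,G[g]^\sharp_\infty\rangle$, uniformly over $g$ with a given supremum bound. It is therefore at most $K\eta(\|g'\|_2+\|g''\|_2)+o(1)$. The norms may be taken under $F$, again by total variation convergence.

Choosing $g'=\bar e/\tau$ and $g''=e$ gives $[e]_2^2\le K\eta[e]_2+o(1)$. Add to $\sigma^n$ the direction that Lemma 3 supplies for $e$. The result satisfies
$$\mathcal C_\beta\sigma=\tau\dot p\,x^T\theta,\tag{S.7}$$
and hence (S.5) with $\theta_n=\theta$.

*Lower bound.* The observed score has mean zero in each PSU. Since $\Gamma D=\mathrm{Id}$, the Cauchy–Schwarz inequality and (S.5) give
$$\lambda^T\theta_n=\langle\mathcal A\sigma,\lambda^T\Gamma G^\sharp\rangle_n\le\|\mathcal A\sigma\|_n(\lambda^T\Sigma_n\lambda)^{1/2}.\tag{S.8}$$
Let $n\to\infty$ and then $\eta\to0$. Together with (S.3), this shows that $\lambda^T\Sigma_n\lambda\to\|\psi\|^2$ for every $\lambda$. Thus $\Sigma_n\to\Sigma$, and $\Sigma$ depends only on the limits in (A.7).

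In the model version, Lemma 3 also solves (S.7) with $\lambda$ in place of $\theta$ and $\|\sigma\|_2\le K|\lambda|$. Then (S.8) gives $\lambda^T\Sigma\lambda\ge|\lambda|^2/K$.

#### C.3 The minimax bound and its attainment

The inequality in Theorem 3 is trivial if $\psi=0$, so suppose $\psi\neq0$. Take $\sigma$ from (S.5) and fix a real $t\ne0$.

In the model-free version, put $dP_t=(1+tn^{-1/2}\dot\sigma)\,dP$. Expanding the census equation gives $\beta(P_t)=\beta+tn^{-1/2}\theta_n+O(n^{-1})$.

In the model version, put $b=\beta+tn^{-1/2}\tau\theta$. The law $dP_t=(1+tn^{-1/2}\dot\sigma')\,dP$ satisfies (2.1) with coefficient $b$ exactly when
$$\mathcal C_b\sigma'=\sqrt n\,\{p(b)-p\}/t.$$
By (S.7), the right side differs from $\mathcal C_b\sigma$ by $O(\tau n^{-1/2})$ in supremum norm. Lemma 3 therefore provides an exact solution with $\|\sigma'-\sigma\|_\infty=O(n^{-1/2})$.

In both versions, $P_t\in\mathcal N_n(Q)$ for some fixed $Q$ and all large $n$. Let $\xi_j$ and $\xi_j'$ be the observed scores of $\sigma$ and $\sigma'$ in PSU $j$, taking $\sigma'=\sigma$ in the model-free version. They are bounded, centered and independent across PSUs, and
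$$n^{-1}\sum_jE\xi_j^2=\|\mathcal A\sigma\|_n^2,\qquad n^{-1}\sum_jE(\xi_j'-\xi_j)^2=O(n^{-1}).$$
The likelihood ratio of the observed data is $\prod_j(1+tn^{-1/2}\xi_j')$.

By diagonal selection, pass to a subsequence along which, for every $Q$, the upper limit of $\mathcal R_n(\check\beta,Q)$ is at most the right side of the display in Theorem 3. Refine it so that $\theta_n\to\theta_*$ and $\|\mathcal A\sigma\|_n\to\nu$. For small $\eta$, (S.8) gives $\nu>0$. The log likelihood ratio is then
$$tZ_n-t^2\nu^2/2+o_p(1),\qquad Z_n=n^{-1/2}\sum_j\xi_j\to N(0,\nu^2),$$
and the normalized shift in $\lambda^T\beta$ tends to $t\lambda^T\theta_*$.

For such a family, the local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5) applies to every estimator sequence. It states that the lower limit of the maximal risk over a finite set of values of $t$, maximized over finite sets, is at least $E\ell[N\{0,(\lambda^T\theta_*)^2/\nu^2\}]$. By (S.4) and (S.5), this variance is at least
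$$(\|\psi\|^2-K\eta)^2/(\|\psi\|+K\eta)^2.$$
Letting $\eta\to0$ proves the inequality.

For attainment, take any sequence $P'\in\mathcal N_n(Q_0)$, with coefficient $\beta'$ and scale $\tau'$. The observed-data chi-squared divergences of the PSUs sum to at most
$$m\,(Q_0^2/m+KfQ_0^2/n)\le KQ_0^2.$$
So the sample laws under $P'$ are contiguous to those under $P$. The census equation gives $\beta'-\beta=O(n^{-1/2})$, and $P'$ inherits (A.8) and the assumptions of Theorem 2.

Under $P'$, the estimator $\tilde\beta$ is within $O_p(\tau'n^{-1/2})$ of $\beta'$. By contiguity it is also within $O_p(\tau n^{-1/2})$ of $\beta$. Therefore
$$|\tau'-\tau|\le|\beta'-\beta|=O\{(\tau+\tau')n^{-1/2}\}.$$
Thus $\tau'/\tau\to1$, and $P'$ has the same limits in (A.7) as $P$. Theorem 2(a) and Section C.2 give $\sqrt n\,\tau^{-1}(\hat\beta-\beta')\to N(0,\Sigma)$ under $P'$. The sequence $P'$ was arbitrary and $\ell$ is bounded and continuous, so the equality follows. ∎

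## REFERENCES

Angrist, J. D. and Krueger, A. B. (1992). The effect of age at school entry on educational attainment. *JASA* 87, 328–336.

Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16, 797–834.

Chamberlain, G. (1987). Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics* 34, 305–334.

Chambers, R. L. (1996). Robust case-weighting for multipurpose establishment surveys. *Journal of Official Statistics* 12, 3–32.

Chen, T., Slone, J., Amorim, G., Shaw, P. A., Shepherd, B. E. and Lumley, T. (2026). Generalised raking and stabilised weights for regression modelling in two-phase samples. arXiv:2605.15802.

Chiba, H. and Morikawa, K. (2026). Semiparametric efficient inference under non-informative complex survey designs. arXiv:2609.17288.

Deville, J.-C. and Särndal, C.-E. (1992). Calibration estimators in survey sampling. *JASA* 87, 376–382.

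Fong, C. and Tyler, M. (2021). Machine learning predictions as regression covariates. *Political Analysis* 29, 467–484.

Lee, L.-F. and Sepanski, J. H. (1995). Estimation of linear and nonlinear errors-in-variables models using validation data. *JASA* 90, 130–140.

Lu, Y. and Wang, L. (2026). Improving efficiency of regression analyses by integrating data from population-representative surveys: a model-assisted calibration approach. arXiv:2606.31381.

Lumley, T., Shaw, P. A. and Dai, J. Y. (2011). Connections between survey calibration estimators and semiparametric models for incomplete data. *International Statistical Review* 79, 200–220.

Montanari, G. E. (1987). Post-sampling efficient QR-prediction in large-sample surveys. *International Statistical Review* 55, 191–202.

Morikawa, K., Beppu, K. and Aida, W. (2023). Efficient multiple-robust estimation for nonresponse data under informative sampling. arXiv:2311.06719.

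Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *JASA* 89, 846–866.

Tao, R., Zeng, D. and Lin, D.-Y. (2017). Efficient semiparametric inference under two-phase sampling, with applications to genetic association studies. *JASA* 112, 1468–1476.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wang, L. (2023). Using model-assisted calibration methods to improve efficiency of regression analyses with two-phase samples under complex survey designs. arXiv:2312.08530.
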